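# Learning Prospect-Theoretic Equilibria in Network Aggregative Markov Games without Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghaemi et al. showed that agents with nested cumulative prospect theory (CPT) preferences can learn a Markov perfect Nash equilibrium of a network aggregative Markov game. Their guarantee is asymptotic. It requires known transitions, smooth probability weights, and a Lipschitz, strongly monotone pseudo-gradient. We give a distributed actor-critic algorithm that works in every monotone game with contractive preferences, using only a simulator. Values may be nondifferentiable, equilibria need not be unique, and Tversky–Kahneman weights of exponent $\alpha$ are allowed. The output converges almost surely to an equilibrium, with polynomial sample complexity. In smooth games without ties between outcomes, $\tilde O(\varepsilon^{-\max(2,1/\alpha)})$ samples give an $\varepsilon$-equilibrium, and we prove that this exponent is optimal.

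**Keywords:** multi-agent reinforcement learning, cumulative prospect theory, monotone games, sample complexity

## 1 Introduction

Multi-agent reinforcement learning (MARL) asks whether agents in a Markov game can reach an equilibrium from their own experience. Most of the theory concerns expected return, whose gradient has a simple unbiased estimator. Risk-sensitive objectives are nonlinear in the distribution of outcomes, so the natural estimators are biased.

**CPT Background.** CPT [2] evaluates gains and losses separately and distorts their tail probabilities. The standard distortion is

$$w(p)=\frac{p^\alpha}{(p^\alpha+(1-p)^\alpha)^{1/\alpha}},\tag{1}$$

with fitted exponents $0.61$ for gains and $0.69$ for losses. Its slope at zero is infinite, so an event too rare to appear in a sample can still influence a decision.

Ghaemi et al. [1] introduced nested CPT preferences in network aggregative Markov games (NAMGs). Their main result, Theorem 2, states that an actor-critic algorithm converges to the unique Markov perfect Nash equilibrium (MPNE) when the pseudo-gradient is bounded, Lipschitz and strongly monotone. It gives no rate, and the algorithm takes the transition probabilities as input. The weights must have Lipschitz derivatives, which excludes (1) for $\alpha<1$.

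**Contributions.** We replace strong monotonicity by monotonicity. We remove differentiability, the bound on the pseudo-gradient, its Lipschitz continuity, and knowledge of the transitions. Under these weaker hypotheses, a new algorithm converges almost surely to a single MPNE (Theorem 2).

Let $\kappa=\max(2,1/\alpha)$, where $\alpha=1$ for Lipschitz weights. The table gives the expected number of samples for an expected equilibrium gap of $\varepsilon$. "Regular" means smooth and free of ties (Assumption 4).

| Hypotheses | Samples |
|---|---|
| Monotone | $\tilde O(\varepsilon^{-\kappa(1+1/\alpha)})$ |
| Monotone, softmax policies | $\tilde O(\varepsilon^{-2\kappa})$ |
| Monotone and regular | $\tilde O(\varepsilon^{-\kappa})$ |
| Those of [1] | $\tilde O(\varepsilon^{-2})$ |
| Those of [1], and regular | $\tilde O(\varepsilon^{-1})$ |

The third row is optimal up to logarithms (Theorem 3). Its rate holds asymptotically if ties are absent only at the limiting equilibrium (Corollary 1).

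**Remark 1** (*Interpretation*). In regular monotone games, probability distortion raises the exponent of the sample complexity exactly when $\alpha<1/2$. At the fitted human values, the exponent is the risk-neutral one.

## 2 Related Works

CPT can be applied once to the total return or recursively at each step. For the first choice, Prashanth et al. [5] estimate a CPT value with $\alpha$-Hölder weights from $O(\varepsilon^{-2/\alpha})$ samples. Lepel and Barakat [6] bound the cost of reaching a stationary policy for one agent with smooth weights. For the nested choice, Lin et al. [3] develop dynamic programming, and Tian et al. [4] treat boundedly rational agents with a known model.

The closest results on equilibrium learning, besides [1], are the following.

- Krishnan et al. [8] obtain linear convergence in static, smooth prospect-theoretic potential games under a Polyak–Łojasiewicz condition.
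- Zhang and Mazumdar [9] learn risk-averse quantal response equilibria when the stage games are strongly monotone. Höfer and Soner (2026), as described in [10], prove almost sure convergence of bandit learning in strongly monotone Markov games.
- Huang et al. [11] learn correlated and coarse correlated equilibria in risk-neutral aggregative Markov games.
- Tatarenko and Kamgarpour [12] combine smoothing with vanishing regularization to select the least-norm equilibrium of a smooth static monotone game. Our selection argument adapts this idea.

The bandit results use weaker feedback than a simulator, so they are not special cases of ours.

Our actor uses the recursive regularization of Allen-Zhu [13] and Chen and Luo [14], with extragradient steps [21]. For constrained problems with unbiased gradient oracles, near-optimal guarantees of this kind appear in [15, 16]. We also borrow smoothed finite differences [19] and multilevel Monte Carlo [17, 18]. The threshold $\alpha=1/2$ is familiar from the asymptotics of distortion risk estimators [20].

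**Remark 2** (*What is new*). These tools need a sufficiently accurate gradient estimator. Nested CPT offers no obvious one, because its value is a nonlinear fixed point with singular weights and unknown ranks. Theorem 1 supplies the estimator. To our knowledge, Theorems 2 and 3 are the first sample complexity bounds for equilibria of nested CPT games.

## 3 Preliminaries

### 3.1 Cumulative Prospect Theory

An agent has utilities $u^\pm:[0,\infty)\to[0,\infty)$ and weights $w^\pm:[0,1]\to[0,1]$. All four are continuous, nondecreasing and zero at zero, and $w^\pm(1)=1$. For a bounded random variable $X$ with positive and negative parts $X_\pm$,

$$\mathrm{CPT}[X]=\int_0^\infty w^+\big(\mathbb P(u^+(X_+)>z)\big)dz-\int_0^\infty w^-\big(\mathbb P(u^-(X_-)>z)\big)dz .$$

This functional is nondecreasing in $X$. Preferences may differ between agents.

### 3.2 Network Aggregative Markov Games

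There are $N$ agents, a finite state set $S$, finite action sets $A^i$, and a discount $\gamma\in(0,1)$. At state $s$, the joint action $a$ produces $s'\sim P(\cdot|s,a)$. Agent $i$ receives a reward $r^i\in[-R,R]$, possibly random, whose law depends on $s$, $s'$, $a^i$ and the aggregate $\sigma^i=\sum_{j\ne i}\omega_{ij}a^j$.

The policy $\pi^i_\theta(\cdot|s)$ is a $K$-Lipschitz function of a parameter $\theta^i_s$ in a compact convex set. Direct and softmax policies are examples. Let $\Theta^i$ be the product of these sets over states, and let $\Theta=\prod_i\Theta^i\subset\mathbb R^d$ have diameter $D$. After passing to affine hulls, translating, and applying a common rescaling, we may assume $[-2,2]^d\subset\Theta$.

As in [1], a simulator is available. One *sample* consists of specifying a state and letting each agent choose an action. Each agent then sees the next state and its own reward. Agents share a schedule and public random batch sizes, and exchange no other information.

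### 3.3 The Nested CPT Objective

The Bellman operator of agent $i$ is

$$(T^i_\theta v)(s)=\mathrm{CPT}^i[r^i+\gamma v(s')],\qquad a\sim\pi_\theta(\cdot|s).$$

**Assumption 1.** There is $\beta<1$ such that $\mathrm{CPT}^i[X+\gamma c]\le \mathrm{CPT}^i[X]+\beta c$ for every agent, every bounded $X$ and every $c\ge0$.

This makes $T^i_\theta$ a sup-norm $\beta$-contraction for every transition law, including empirical ones. It is the property that [1], following [3], draws from its Assumption 3. It holds if $u^\pm$ have Lipschitz constants $L_\pm$ with $\gamma(L_++L_-)<1$. Conversely, taking $X$ constant shows that $u^\pm$ are $(\beta/\gamma)$-Lipschitz. Power utilities with infinite slope at zero violate both our assumption and that of [1].

The value $V^i_\theta$ is the fixed point of $T^i_\theta$. It satisfies $\|V^i_\theta\|_\infty\le \|T^i_\theta0\|_\infty/(1-\beta)\le R/(\gamma(1-\beta))$. Define

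$$\mathrm{gap}(\theta)=\max_{i,s}\max_{\vartheta\in\Theta^i}\big[V^i_{(\vartheta,\theta^{-i})}(s)-V^i_\theta(s)\big].$$

An MPNE is a profile with zero gap. We also set

$$J^i(\theta)=\sum_sV^i_\theta(s),\qquad \Gamma(\theta)=\max_i\max_{\vartheta\in\Theta^i}\big[J^i(\vartheta,\theta^{-i})-J^i(\theta)\big].$$

**Lemma 1.** $\mathrm{gap}(\theta)\le\Gamma(\theta)$.

*Proof.* Fix $i$ and $\theta^{-i}$. The statewise maximum of the operators $T^i_{(\vartheta,\theta^{-i})}$ is a contraction. Let $V^*$ be its fixed point. Choosing a maximizer at each state gives one parameter with value $V^*$. For any $\vartheta$, iterating $T^i_{(\vartheta,\theta^{-i})}V^*\le V^*$ gives $V^i_{(\vartheta,\theta^{-i})}\le V^*$. The differences $V^*(s)-V^i_\theta(s)$ are therefore nonnegative, and each is at most their sum. ∎

Throughout, $C$ denotes a constant that may change between lines. For fixed $\alpha$, it is polynomial in $N,|S|,\max_i|A^i|,d,D,K,R,1/\gamma$ and $1/(1-\beta)$. Where the parameters $M,\Delta,\mu$ below are used, it is also polynomial in $M,1/\Delta,1/\mu$. We write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

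## 4 Sample-Based Nested CPT Policy Gradient

We first estimate values, and then their gradients.

**Assumption 2.** For some $\alpha\in(0,1]$, every weight satisfies

$$|w(p)-w(q)|\le K\big(|p^\alpha-q^\alpha|+|(1-p)^\alpha-(1-q)^\alpha|\big).$$

Lipschitz weights satisfy this with $\alpha=1$. The weight (1) satisfies it because $x(x+y)^{-1/\alpha}$ is smooth on $\{(x,y)\in[0,1]^2:x+y\ge1\}$. If several exponents occur, we take the smallest.

Set $\tau=1$ if all log-probabilities $\log\pi^i_\theta(a|s)$ are $K$-Lipschitz, as for softmax policies. Otherwise set $\tau=\alpha$.

> **Algorithm 1: Value estimation for agent $i$, batch size $m$**
>
> 1. For each $(s,a^i)$, draw $m$ samples while the others play $\theta^{-i}$. Let $\hat Q(\cdot|s,a^i)$ be the empirical law of $(r^i,s')$.
> 2. For any own parameter $\theta^i$, let $\hat V^i_\theta$ be the fixed point of the Bellman operator with laws $\sum_{a^i}\pi^i_\theta(a^i|s)\hat Q(\cdot|s,a^i)$.
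> 3. Return $\hat J^i(\theta)=\sum_s\hat V^i_\theta(s)$.

Step 2 is a value iteration and uses no samples. We treat its result as exact.

**Lemma 2.** Under Assumptions 1 and 2,

$$\|V^i_\theta-V^i_{\theta'}\|_\infty\le C\|\theta-\theta'\|^\tau,\qquad \|\hat V^i_\theta-V^i_\theta\|_{L^2}\le Cm^{-1/\kappa}.$$

The first bound also holds, for every batch, for $\hat V^i$ as a function of $\theta^i$.

*Proof.* Let $T,T'$ be Bellman operators for two families of laws, with fixed points $V,V'$. Contraction gives $\|V'-V\|_\infty\le\|T'V-TV\|_\infty/(1-\beta)$. Hence

$$\|V'-V\|_\infty\le C\sum_{s,\pm}\int_0^C|w^\pm(q^\pm_{s,z})-w^\pm(p^\pm_{s,z})|\,dz,\tag{2}$$

where $p^\pm_{s,z}$ and $q^\pm_{s,z}$ are the two probabilities of the event $\{u^\pm((r+\gamma V(s'))_\pm)>z\}$.

Changing $\theta$ to $\theta'$ changes any probability by at most $C\|\theta-\theta'\|$. This proves the first bound for $\tau=\alpha$. With Lipschitz log-probabilities, both $p$ and $1-p$ change by a factor of at most $e^{C\|\theta-\theta'\|}$. The case $\tau=1$ then follows from $|p^\alpha-q^\alpha|\le|\log(p/q)|$. The same argument applies to the empirical model.

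For the second bound, take $V=V^i_\theta$, so that the events in (2) are deterministic. Write the probability of one of them as $p=\sum_a\pi(a)p_a$, summing over own actions. Its estimate $\hat p$ is unbiased, and

$$\operatorname{Var}\hat p\le\frac1m\sum_a\pi(a)p_a(1-p_a)\le\frac{p(1-p)}m .$$

For $p>0$ we get $\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le\operatorname{Var}\hat p/p\le1/m$. For $p=0$ the error vanishes. Now $|\hat p^\alpha-p^\alpha|\le2|\sqrt{\hat p}-\sqrt p|^{2/\kappa}$, and the same estimates apply to $1-p$. Jensen's inequality gives

$$\|w(\hat p)-w(p)\|_{L^2}\le Cm^{-1/\kappa}.\tag{3}$$

Minkowski's inequality in (2) completes the proof. ∎

**Assumption 3** (*Monotonicity*). Each $J^i$ is concave in $\theta^i$. On the set $\Theta^\circ$ of interior points where $F=(\nabla_{\theta^i}J^i)_{i\le N}$ exists,

$$\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\le0 .$$

Concavity and Fubini's theorem imply that $\Theta^\circ$ has full measure. This is a non-strict, nonsmooth form of Rosen's condition [22].

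**Remark 3** (*Comparison of hypotheses*). Assumptions 4 and 5 of [1], and the proof that uses them, have the signs of a minimization problem. We read them with the signs of maximization. Summed over states, they imply Assumption 3. They also force the parameter set to be bounded.

The next condition is needed only for the faster rates.

**Assumption 4** (*Regularity*).

(a) The weights are twice differentiable on $(0,1)$, with $|w^{(j)}(p)|\le K(p(1-p))^{\alpha-j}$ for $j=1,2$. The utilities have $K$-Lipschitz derivatives on $(0,\infty)$. The log-probabilities are $C^2$, with gradients and Hessians of norm at most $K$. For each $i$ and $s$, at most $M$ pairs $(r^i,s')$ are possible.

(b) There is $\Delta>0$ such that, for all $\theta,i,s$, the possible outcomes $r^i+\gamma V^i_\theta(s')$ have absolute value at least $\Delta$. Outcomes with different next states differ by at least $\Delta$.

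The weight (1) satisfies (a) by the chain rule. Part (b) excludes ties, at which CPT can have a kink. With deterministic rewards, actions in $\{0,\dots,|A^i|-1\}$ and equal edge weights, the aggregate takes polynomially many values, so $M$ is polynomial in the size of the game.

**Gradient estimation.** Fix $\rho\in(0,1/2]$. Let $\xi$ be uniform on $[-1,1]^d$, with each agent drawing its own block. Put

$$y=(1-\rho)\theta+\rho\xi,\qquad F_\rho(\theta)=\mathbb E F(y).$$

For a coordinate direction $e$ of agent $i$, let $y^\pm$ be $y$ with $\xi_e$ replaced by $\pm1$. The agents take turns running Algorithm 1 against $y^{-i}$. From its one batch, agent $i$ computes

$$g_m(\theta,\xi)_e=\frac{\hat J^i(y^+)-\hat J^i(y^-)}{2\rho}$$

for all its coordinates. Let $g_\infty$ be the same expression with $J^i$ in place of $\hat J^i$.

**Theorem 1** (*Sample-based policy gradient*). Under Assumptions 1–3, $F_\rho$ is monotone on $\Theta$ in the sense of Assumption 3, and $\mathbb Eg_\infty=F_\rho$. Moreover,

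$$F_\rho\text{ is }L\text{-Lipschitz},\qquad\|g_\infty\|\le B,\qquad\|g_m-g_\infty\|_{L^2}\le Bm^{-1/\kappa},\tag{4}$$

with $B=C/\rho$ and $L=C/\rho^2$. Under Assumption 4, (4) holds with $B=L=C$, independently of $\rho$.

*Proof.* **General case.** The point $y$ lies in $\Theta^\circ$ almost surely, and $y\pm\rho e\in\Theta$. By concavity, $\partial_eJ^i(y)$ lies between the two difference quotients with step $\rho$. Lemma 2 gives

$$\|F(y)\|\le C\rho^{\tau-1}.\tag{5}$$

Monotonicity of $F_\rho$ follows by using the same $\xi$ at $\theta$ and $\theta'$. Integrating $\partial_eJ^i(y)$ over $\xi_e$ gives $\mathbb Eg_\infty=F_\rho$. The laws of $y$ at $\theta$ and $\theta'$ are within total variation $\|\theta-\theta'\|_1/(2\rho)$, so (5) gives $L=C/\rho^2$. The other two bounds follow from Lemma 2, conditionally on $\xi$.

**Regular case: a derivative formula.** Here $\tau=1$. Fix an agent and an interior point $\bar\theta$. On the ball $\|v-V_{\bar\theta}\|_\infty<\Delta/2$, the signs and order of the outcomes do not change. Summation by parts gives, for any law on the possible pairs,

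$$Tv(s)=\sum_jW_{sj}\,c_{sj}(v),\qquad W_{sj}=w^\pm(G_{sj}),$$

with at most $M$ terms. Each $G_{sj}$ is the probability of a fixed tail event. Each $c_{sj}$ is a signed difference of consecutive utilities. Both $c_{sj}$ and $\nabla c_{sj}$ are bounded by $C$ and are $C$-Lipschitz on the ball.

The first and second partial derivatives of $\pi_\theta(a|s)$ are at most $C\pi_\theta(a|s)$ in absolute value. Applying this to an event and its complement bounds those of $G=G_{sj}$ by $C\min(G,1-G)$. If $G\in\{0,1\}$, then $G$ is constant, because policies have full support. Otherwise Assumption 4(a) applies. In both cases $W=W_{sj}$ has second derivatives bounded by $C$, and

$$|\partial_eW|\le CG^\alpha .\tag{6}$$

By the implicit function theorem, near $\bar\theta$,

$$\partial_eV=(I-\mathsf A)^{-1}\mathsf b,\qquad \mathsf A(s,\cdot)=\sum_jW_{sj}\nabla c_{sj}(V),\qquad \mathsf b(s)=\sum_j(\partial_eW_{sj})\,c_{sj}(V).\tag{7}$$

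Contraction gives $\|\mathsf A\|_\infty\le\beta$. All factors in (7) are bounded and Lipschitz with constant $C$. Thus $F$ is $C$-Lipschitz locally, and hence on the convex interior of $\Theta$. This gives $L=C$. Lemma 2 gives $\|g_\infty\|\le C$.

**Regular case: the singular weights.** Let $e$ be an own coordinate, and let hats denote empirical quantities at $\bar\theta$. Bound (6) also holds with hats. We claim that

$$\|\partial_e\hat W-\partial_eW\|_{L^2}\le Cm^{-1/\kappa}.\tag{8}$$

The error vanishes if $G\in\{0,1\}$. Passing if necessary to the complementary event and the weight $1-w(1-\cdot)$, assume $0<G\le1/2$. Put

$$Y=|\partial_e\hat W-\partial_eW|,\qquad Z=|\hat G-G|+|\partial_e\hat G-\partial_eG|.$$

Since $|\partial_e\pi(a)|\le K\pi(a)$, the variance calculation of Lemma 2 gives $\mathbb EZ^2\le CG/m$. There are two cases.

- If $Z\le G/2$, then $\hat G\in[G/2,3/4]$. The mean value theorem and $|\partial_eG|\le KG$ give
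 $$Y\le|w'(\hat G)|Z+KG\,|w'(\hat G)-w'(G)|\le CG^\alpha(Z/G).$$
- If $Z>G/2$, then $G,\hat G\le3Z$. Bound (6) gives $Y\le CZ^\alpha=CG^\alpha(Z/G)^\alpha$.

We have $1/\kappa\le\alpha\le2/\kappa\le1$. In both cases, therefore,

$$Y\le CG^\alpha(Z/G)^{2/\kappa}\le C(Z^2/G)^{1/\kappa}.$$

Jensen's inequality proves (8).

**Regular case: conclusion.** On the event $\|\hat V-V\|_\infty<\Delta/2$, formula (7) holds with hats, with the same tail events and functions $c_{sj}$. On this event,

$$\|\partial_e\hat V-\partial_eV\|\le C\|\hat V-V\|+C\sum_{s,j}\big(|\hat W_{sj}-W_{sj}|+|\partial_e\hat W_{sj}-\partial_eW_{sj}|\big).$$

By Lemma 2, (3) and (8), the right side has $L^2$ norm at most $Cm^{-1/\kappa}$.

The complementary event has probability at most $Cm^{-2/\kappa}$ by Chebyshev's inequality. There we interpret $\partial_e\hat V$ as an upper Dini derivative, which is bounded by $C$ because $\hat V$ is Lipschitz. Hence $\|\partial_e\hat J^i-\partial_eJ^i\|_{L^2}\le Cm^{-1/\kappa}$ at every interior point.

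Finally, $(g_m-g_\infty)_e$ is the average of $\partial_e\hat J^i-\partial_eJ^i$ over the segment $[y^-,y^+]$. Minkowski's inequality gives (4). ∎

## 5 Distributed Anchored CPT Actor-Critic

The algorithm runs in epochs $k=1,2,\dots$. Epoch $k$ uses

$$\varepsilon=2^{-k},\qquad\rho=\varepsilon^{1/\tau},\qquad\lambda_j=2^jk\varepsilon,\qquad H=\lceil2k/\tau\rceil .$$

It takes $B,L\ge1$ from Theorem 1. We call the two choices the *general tuning* and the *regular tuning*. Either can be computed from common bounds on the constants in the assumptions. The remaining parameters are

$$\ell=\lceil\kappa\log_2(B/\varepsilon)\rceil,\qquad U=36\,\ell\,2^\ell,$$

$$h_j=\min\Big\{\frac1{3(L+2\lambda_j)},\frac1{U\lambda_j}\Big\},\qquad I_j=\Big\lceil\frac{4\ln(2+D\lambda_j/\varepsilon)}{h_j\lambda_j}\Big\rceil .$$

Let $\Pi$ be the projection onto $\mathcal X=\Theta$. Corollary 1 will use a smaller product set $\mathcal X$.

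> **Algorithm 2: Distributed Anchored CPT Actor-Critic, epoch $k$**
>
> **Critic at $x$.** Draw a fresh $\xi$ and an independent public level $l\ge1$ with $\mathbb P(l=j)=2^{-j}$. Using this $\xi$ and fresh batches, return
> $$\hat F(x)=g_1+\mathbf 1\{l\le\ell\}\,2^l\,(g_{2^l}-g_{2^{l-1}}).$$
> The last two batches are drawn only if $l\le\ell$.
>
> **Actor.** Set $z_0=0$. For $j=0,\dots,H$:
> 1. Write $\hat\Phi_j(x)=\hat F(x)-\sum_{l=0}^j\lambda_l(x-z_l)$, and set $x\leftarrow\Pi(z_j)$.
> 2. Repeat $I_j$ times: $x'\leftarrow\Pi(x+h_j\hat\Phi_j(x))$, then $x\leftarrow\Pi(x+h_j\hat\Phi_j(x'))$.
> 3. Set $z_{j+1}\leftarrow x$.
>
> **Output** $\theta_k=z_{H+1}$.

Each update separates across agents, so agent $i$ stores only its own blocks.

### 5.1 Convergence of the Critic

The random level gives the bias of a large batch at the expected cost of a small one.

**Lemma 3.** If (4) holds at $x$, then

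$$\|\mathbb E\hat F(x)-F_\rho(x)\|\le\varepsilon,\qquad\mathbb E\|\hat F(x)-F_\rho(x)\|^2\le U\varepsilon^2 .$$

One call uses at most $C\ell$ samples in expectation.

*Proof.* The expectation telescopes to $\mathbb Eg_{2^\ell}$, whose bias is at most $B2^{-\ell/\kappa}\le\varepsilon$. By (4), we have $\|g_1-F_\rho\|_{L^2}\le3B$ and $\|g_{2^j}-g_{2^{j-1}}\|_{L^2}\le3B2^{-j/\kappa}$. Since $\kappa\ge2$, the mean squared error is at most

$$18B^2\Big(1+\sum_{j=1}^\ell2^{j(1-2/\kappa)}\Big)\le36\,\ell\,2^\ell B^22^{-2\ell/\kappa}\le U\varepsilon^2 .$$

Computing $g_m$ costs $m|S|\sum_i|A^i|$ samples, so each level contributes at most $C$ to the expected cost. ∎

### 5.2 Convergence of the Actor

We say that $x\in\mathcal X$ *solves* a field $\Phi$ on $\mathcal X$ if $\langle\Phi(x),\theta-x\rangle\le0$ for all $\theta\in\mathcal X$. A continuous, strongly monotone field on a compact convex set has exactly one solution.

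The next lemma is the recursive regularization argument of [13–16], adapted to a biased critic. It also keeps the output near a deterministic point, which will give almost sure convergence.

**Lemma 4.** Suppose Assumptions 1–3 hold and (4) holds on $\mathcal X$. Let $t_k$ solve $x\mapsto F_\rho(x)-\lambda_0x$ on $\mathcal X$. There are random $\bar x\in\mathcal X$ and $\zeta\in\mathbb R^d$ such that $\bar x$ solves $F_\rho-\zeta$ on $\mathcal X$, and

$$\|\zeta\|_{L^2}\le Ck\varepsilon,\qquad\|\theta_k-\bar x\|_{L^2}\le4\varepsilon^{2/\tau},\qquad\|\theta_k-t_k\|_{L^2}\le8/k .$$

*Proof.* **One stage.** Condition on $z_0,\dots,z_j$. The field $\Phi_j(x)=F_\rho(x)-\sum_{l\le j}\lambda_l(x-z_l)$ is $\lambda_j$-strongly monotone and $(L+2\lambda_j)$-Lipschitz. Let $x_j$ solve it, and abbreviate $h=h_j$, $\lambda=\lambda_j$.

Consider a step $x\to x'\to x^+$ with estimates $\phi=\Phi_j(x)+\eta$ and $\phi'=\Phi_j(x')+\eta'$. The two projections satisfy

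$$\|x^+-x_j\|^2\le\|x-x_j\|^2-\|x-x^+\|^2+2h\langle\phi',x^+-x_j\rangle,$$

$$\|x'-x^+\|^2\le\|x-x^+\|^2-\|x-x'\|^2+2h\langle\phi,x'-x^+\rangle .$$

Adding them and applying Young's inequality gives

$$\|x^+-x_j\|^2\le\|x-x_j\|^2-\|x-x'\|^2+2h\langle\phi',x'-x_j\rangle+h^2\|\phi'-\phi\|^2 .$$

Strong monotonicity gives $\langle\Phi_j(x'),x'-x_j\rangle\le-\lambda\|x'-x_j\|^2$. Lemma 3 and the choice of $h$ give

$$2\,\mathbb E\langle\eta',x'-x_j\rangle\le\lambda\mathbb E\|x'-x_j\|^2+\frac{\varepsilon^2}\lambda,\qquad h^2\mathbb E\|\phi'-\phi\|^2\le\frac13\mathbb E\|x-x'\|^2+\frac{6h\varepsilon^2}\lambda .$$

We have $h\lambda\le2/3$ and $\|x-x_j\|^2\le2\|x-x'\|^2+2\|x'-x_j\|^2$. Therefore

$$\mathbb E\|x^+-x_j\|^2\le(1-h\lambda/2)\,\mathbb E\|x-x_j\|^2+7h\varepsilon^2/\lambda .$$

After $I_j$ steps, the mean squared error is at most $e^{-h\lambda I_j/2}D^2+14\varepsilon^2/\lambda^2\le15\varepsilon^2/\lambda^2$. Thus $\delta_j=\|z_{j+1}-x_j\|$ satisfies

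$$\|\delta_j\|_{L^2}\le4\varepsilon/\lambda_j .\tag{9}$$

**Chaining the stages.** Add the inequalities defining $x_j$ and $x_{j+1}$, each tested at the other point. Monotonicity of $\Phi_j$ gives $\langle x_{j+1}-z_{j+1},x_j-x_{j+1}\rangle\ge0$. Hence

$$\|x_{j+1}-z_{j+1}\|^2+\|x_{j+1}-x_j\|^2\le\delta_j^2 .$$

For $1\le l\le H$, it follows that $\|x_H-z_l\|\le\sum_{j=l-1}^{H-1}\delta_j$. By (9), this has $L^2$ norm at most $16\varepsilon/\lambda_l$.

Take $\bar x=x_H$ and $\zeta=\sum_{l=0}^H\lambda_l(x_H-z_l)$. Then $\bar x$ solves $F_\rho-\zeta$, and $\|\zeta\|_{L^2}\le\lambda_0D+16H\varepsilon\le Ck\varepsilon$. The second bound is (9) at $j=H$. The third follows from $t_k=x_0$ and $\|\theta_k-x_0\|\le\sum_{j=0}^H\delta_j$. ∎

**Theorem 2** (*Convergence and sample complexity*). Let Assumptions 1–3 hold, and let $n_k$ be the number of samples used in epoch $k$.

(a) With the general tuning, $\theta_k$ converges almost surely to a deterministic MPNE $\theta^*$, and

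$$\mathbb E\,\mathrm{gap}(\theta_k)\le Ck2^{-k},\qquad\mathbb En_k\le Ck^4\,2^{\kappa(1+1/\tau)k}.$$

(b) Under Assumption 4 and the regular tuning, the same conclusions hold with $\mathbb En_k\le Ck^4\,2^{\kappa k}$.

(c) In either case, suppose also that $F$ is defined and $K$-Lipschitz on $\Theta$, and that $\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\le-\mu\|\theta-\theta'\|^2$ with $\mu>0$. Then $\theta^*$ is the only MPNE, and

$$\mathbb E\|\theta_k-\theta^*\|^2+\mathbb E\,\mathrm{gap}(\theta_k)\le Ck^24^{-k}.$$

*Proof.* **Samples.** There are at most $Ck$ stages, each with $I_j\le Ck(L/\varepsilon+U)$ steps. Also $\ell\le Ck$ and $U\le Ck(B/\varepsilon)^\kappa$. Lemma 3 gives

$$\mathbb En_k\le Ck^4\big(L/\varepsilon+(B/\varepsilon)^\kappa\big).$$

Substituting the two tunings and using $\kappa\ge2$ gives the stated bounds.

**The gap.** Fix $i$ and $\vartheta\in\Theta^i$. Let $y$ and $y'$ be the perturbations of $\bar x$ and $(\vartheta,\bar x^{-i})$ by the same $\xi$. Concavity and Lemma 4 give

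$$\mathbb E_\xi[J^i(y')-J^i(y)]\le(1-\rho)\langle F^i_\rho(\bar x),\vartheta-\bar x^i\rangle\le D\|\zeta\| .$$

Each perturbation moves its point by at most $\rho D$, and so changes $J^i$ by at most $C\rho^\tau=C\varepsilon$. By Lemma 2, $\Gamma$ is $\tau$-Hölder. With Lemma 1,

$$\mathrm{gap}(\theta_k)\le\Gamma(\theta_k)\le D\|\zeta\|+C\varepsilon+C\|\theta_k-\bar x\|^\tau .\tag{10}$$

Lemma 4 bounds the expectation by $Ck\varepsilon$.

**Convergence to one point.** Consider the closed convex set

$$\mathcal Z=\{z\in\Theta:\langle F(\theta),\theta-z\rangle\le0\text{ for all }\theta\in\Theta^\circ\}.$$

We first show that $F$ is continuous on $\Theta^\circ$. By concavity, it is bounded near any $\theta\in\Theta^\circ$. By joint continuity of $J^i$, any limit of $F^i(y)$ as $y\to\theta$ is a supergradient of $J^i(\cdot,\theta^{-i})$ at $\theta^i$, and so equals $F^i(\theta)$. In particular, $F_\rho(\theta)\to F(\theta)$ as $\rho\to0$.

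Monotonicity and the definition of $t_k$ give

$$\langle F_\rho(\theta),\theta-t_k\rangle\le\langle F_\rho(t_k),\theta-t_k\rangle\le\lambda_0D^2\to0 .$$

Every limit point of $(t_k)$ therefore lies in $\mathcal Z$, which is thus nonempty.

Now fix $z\in\mathcal Z$, and let $y$ be the perturbation of $t_k$. By (5),

$$\lambda_0\langle t_k,t_k-z\rangle\le\langle F_\rho(t_k),t_k-z\rangle=\mathbb E\langle F(y),y-z\rangle+\mathbb E\langle F(y),t_k-y\rangle\le C\rho^\tau .$$

Since $\rho^\tau/\lambda_0=1/k$, every limit point $t$ satisfies $\langle t,t-z\rangle\le0$ for all $z\in\mathcal Z$. This identifies $t$ as the least-norm point $\theta^*$ of $\mathcal Z$. Hence $t_k\to\theta^*$.

Lemma 4 gives $\sum_k\mathbb E\|\theta_k-t_k\|^2<\infty$, so $\theta_k\to\theta^*$ almost surely. Continuity of $\Gamma$, (10) and Fatou's lemma give $\Gamma(\theta^*)=0$. This proves (a) and (b).

**The strongly monotone case.** Every MPNE solves $F$, so there is only one. The point $\bar x$ solves $F-\zeta'$, where $\zeta'=\zeta+F(\bar x)-F_\rho(\bar x)$. Since $\|F-F_\rho\|\le K\rho D$, we have $\|\zeta'\|_{L^2}\le Ck\varepsilon$.

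Strong monotonicity gives $\|\bar x-\theta^*\|\le\|\zeta'\|/\mu$. It also makes $J^i$ strongly concave in $\theta^i$, so

$$\Gamma(\bar x)\le\max_{r\ge0}\big(r\|\zeta'\|-\mu r^2/2\big)=\|\zeta'\|^2/(2\mu).$$

By Lemma 4, both $\mathbb E\|\theta_k-\bar x\|^2$ and $\mathbb E|\Gamma(\theta_k)-\Gamma(\bar x)|$ are at most $C\varepsilon^2$. This proves (c). ∎

The hypotheses of [1] give $\alpha=\tau=1$ and $\kappa=2$. Part (c) then yields the last two rows of the table.

**Remark 4** (*Other parameterizations*). The product structure over states is used only in Lemma 1. For any Lipschitz parameterization on compact convex sets $\Theta^i$, the bounds hold with $\Gamma$ in place of the gap, and $\theta^*$ is a Nash equilibrium for the payoffs $J^i$. In case (c), it is the MPNE whenever the policy class contains one.

Assumption 4(b) excludes ties on all of $\Theta$. For an asymptotic rate, it suffices to exclude them at one point.

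**Corollary 1** (*No ties at the limit*). Let Assumptions 1–3 and 4(a) hold, and let 4(b) hold at $\theta^*$. Choose $r_0>0$ so that 4(b) holds, with $\Delta/2$, within sup-distance $2r_0$ of $\theta^*$. Such an $r_0$ exists by continuity. In round $k$:

1. Run epoch $\lceil k/2\rceil$ with the general tuning, obtaining $\tilde\theta_k$.
2. Run epoch $k$ with the regular tuning on $\mathcal X=\{\theta\in\Theta:\|\theta-\tilde\theta_k\|_\infty\le r_0\}$, obtaining $\theta_k$.

Almost surely, $\theta_k\to\theta^*$. Moreover, for all large $k$, we have $\mathrm{gap}(\theta_k)\le Ck^22^{-k}$, and at most $k^62^{\kappa k}$ samples have been used in total.

*Proof.* Since $\tau=1$, the expected cost through round $k$ is at most $Ck^42^{\kappa k}$. Markov's inequality and the Borel–Cantelli lemma give the sample bound.

As in Theorem 2, $\tilde\theta_k\to\theta^*$ almost surely. Thus the event $E_k=\{\|\tilde\theta_k-\theta^*\|_\infty\le r_0/2\}$ holds for all large $k$. On $E_k$, for large $k$, every perturbation of a point of $\mathcal X$ lies in the region without ties. The proof of Theorem 1 is local, so (4) holds on $\mathcal X$ with the regular tuning. The unrestricted point $t_k$ also lies in $\mathcal X$, so it solves the restricted problem.

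Apply Lemma 4 conditionally on $\tilde\theta_k$, on the event $E_k$. By Borel–Cantelli, almost surely $\theta_k-t_k\to0$, and eventually $\|\zeta\|\le k^2\varepsilon$ and $\|\theta_k-\bar x\|\le\varepsilon$. In particular $\bar x-\tilde\theta_k\to0$, so the added constraints are eventually inactive at $\bar x$. By convexity, $\bar x$ then solves $F_\rho-\zeta$ on all of $\Theta$, and (10) applies. ∎

## 6 Lower Bound and Example

In this section $\gamma=1/4$ and $u^\pm(x)=x$, so Assumption 1 holds. Both weights equal a function $w$ satisfying Assumptions 2 and 4(a). We also require constants $c>0$ and $p_0\in(0,1/2]$ such that

$$w\text{ is concave on }[0,p_0],\qquad w'(p)\ge cp^{\alpha-1}\text{ on }(0,p_0].$$

The identity qualifies with $\alpha=1$. So does any nondecreasing weight (1) with $\alpha<1$, because $w'(p)\sim\alpha p^{\alpha-1}$ and $w''(p)\sim\alpha(\alpha-1)p^{\alpha-2}$ as $p\to0$.

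**Theorem 3** (*Optimality of the exponent*). There is $c'>0$ with the following property. For every small $\varepsilon$, there are two games satisfying Assumptions 1–4, with constants independent of $\varepsilon$. Any algorithm that achieves gap at most $\varepsilon$ with probability at least $3/4$ in both uses at least $c'\varepsilon^{-\kappa}$ samples in expectation in one of them.

*Proof.* Take one agent, two actions, and states $0,1,2$. From state $0$, action $a$ leads to state $2$ with probability $p_a$ and to state $1$ otherwise. The reward equals the next state. States $1$ and $2$ return to $0$ with reward $1$.

At each state, the probability of the first action is $1/2+\theta_s/8$, with $\theta_s\in[-2,2]$. Let $x\in[1/4,3/4]$ be this probability at state $0$. Then

$$V(0)=\frac{1+\gamma+w(xp_1+(1-x)p_2)}{1-\gamma^2},\qquad V(1)=V(2)=1+\gamma V(0).$$

The two games have $(p_1,p_2)=(b+q,b)$ and $(b,b+q)$, with $b+q\le p_0$. The values are concave, so Assumption 3 holds. Assumption 4 holds with $M=2$ and $\Delta=1$.

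In the first game, any $x\le1/2$ has gap at least

$$w(b+3q/4)-w(b+q/2)\ge\frac c4\,q\,(b+q)^{\alpha-1}.\tag{11}$$

The same holds for $x\ge1/2$ in the second game.

Suppose the right side of (11) exceeds $\varepsilon$, and the expected sample count is at most $n$ in both games. Consider the event that the algorithm stops within $10n$ samples and returns $x>1/2$. Its probability is at least $3/4-1/10$ in the first game and at most $1/4$ in the second. The transcripts of the first $\lfloor10n\rfloor$ samples therefore have total variation distance at least $2/5$.

If $\alpha\le1/2$, take $b=0$ and $q=(8\varepsilon/c)^{1/\alpha}$. The responses to any query differ by at most $q$ in total variation. Coupling gives $10nq\ge2/5$, so $n\ge c'\varepsilon^{-1/\alpha}$.

If $\alpha>1/2$, take $b=p_0/2$ and $q=8\varepsilon/c$. Each response contributes Kullback–Leibler divergence at most $2q^2/b$. The chain rule and Pinsker's inequality give $10nq^2/b\ge4/25$, so $n\ge c'\varepsilon^{-2}$.

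For both choices, the right side of (11) is at least $2\varepsilon$, as required. ∎

**Example** (*A continuum of equilibria*). Take one state and $N\ge2$ agents on a complete graph. Agent $i$ plays $a^i=1$ with probability $x_i\in[1/4,3/4]$, and $a^i=0$ otherwise. Let $\bar a$ and $\bar x$ be the averages over agents. Put $q=p_0/2$ and $\nu=w'(3q/2)/w'(q/2)$. Rewards take values in $\{1,2,2+\nu\}$, with

$$\mathbb P(r^i\ge2\mid a)=q(2-\bar a),\qquad\mathbb P(r^i=2+\nu\mid a)=q\bar a .$$

Every agent has value

$$\frac{1+w(q(2-\bar x))+\nu\,w(q\bar x)}{1-\gamma}.$$

This common function is concave and is maximized whenever $\bar x=1/2$. The game satisfies Assumptions 1–4 and has a continuum of equilibria. Theorem 2(b) applies to it, while the theorem of [1] does not.

## 7 Conclusion and Future Works

Monotonicity suffices for nested CPT agents with contractive preferences to learn an MPNE from a simulator. In regular games, the worst-case sample complexity is $\tilde\Theta(\varepsilon^{-\max(2,1/\alpha)})$.

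Without regularity, our upper and lower bounds do not match. We have also not optimized the dependence on the size of the game, and our guarantees concern the output policies rather than those used for exploration. Some structural hypothesis is unavoidable, since games in which CPT agents distort their own randomization may have no equilibrium [7]. Weakening monotonicity further, and replacing the simulator by a single trajectory, are left for future work.
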